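# The Pairwise Pseudo-likelihood Approach Is Minimax Optimal for Matrix Completion with Adaptive Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for matrix completion with value-dependent missingness usually require independent entries. This excludes any system that uses earlier responses to decide what to ask next. We show that the pairwise pseudo-likelihood estimator of Li, Wang, Wong and Chan does not need independence. Exposure may depend on the past in an arbitrary and unknown way, provided that the observed set contains a random sample. When rows and columns receive comparable numbers of observations, the estimator attains the minimax rate with no logarithmic factor, even for unbounded measurements. We then remove separability as well. An arbitrary missing mechanism adds to the risk at most a multiple of its Kullback–Leibler divergence from the adaptive separable class, divided by the sample size. A matching lower bound shows that this cost is unavoidable.

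## 1 Introduction

Matrix completion estimates a low-rank matrix from noisy measurements of some of its entries. In a recommender system, two selection effects determine which entries are seen. The platform chooses what to display from the ratings collected so far, and the user decides whether to respond partly on the basis of the rating itself. The first effect makes the entries dependent. The second makes the missingness informative.

Li, Wang, Wong and Chan [13] treat the second effect. For an $m_1\times m_2$ matrix, write
$$N=m_1m_2,\qquad M=\max(m_1,m_2),\qquad m=\min(m_1,m_2),\qquad d=m_1+m_2 .$$
They assume independent entries bounded by $B$ and a separable missing mechanism. The observation probabilities lie in $[\pi_L,\pi_U]$, with $\pi_U/\pi_L\le\rho$ and $m\pi_U\gtrsim\log d$. For a target of rank $r$ and a curvature constant $\kappa$, their Theorem 5.3 bounds the mean squared error by a constant times
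$$\max\left\{\frac{B^4\log^2 d}{\kappa^2}\,\rho^3\frac{rM}{N\pi_L},\ \frac{B^2\log d}{\kappa}\,\frac{\rho^2}{\sqrt{N\pi_L}}\right\}.\tag{1}$$

We study the same convex program, with a data-driven penalty, when both effects are present. Our contributions are as follows.

1. We replace independence by a sequential condition that permits arbitrary feedback, and boundedness by an exponential moment (Theorem 5.2). The estimator uses neither the exposure policy nor the order of arrival.
2. In this larger model we obtain the rate $\kappa^{-2}B^2\rho\, rM/(Np)$, where $p$ plays the role of $\pi_L$ (Corollary 5.3). Compared with (1), the logarithms, the second term and the sampling condition disappear, and $\rho^3$ becomes $\rho$.
3. We bound the risk under an arbitrary missing mechanism. The term $rM$ becomes $rM+\Lambda$, where $\Lambda$ measures the departure from our model, and both terms are minimax optimal (Theorems 5.4 and 5.5).
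4. For Gaussian data we show that the dispersion can be estimated without replicates (Proposition 4.1). This question is left open in [13, Section 4].

**Related Work:** The pairwise loss is due to Liang and Qin [14]. The closest successor to [13] is [1], which uses pairs within rows and columns and allows unbounded data. It retains independence and separability, and its rate is optimal up to logarithms. The joint low-rank model of [3] takes the noise to be independent of the observation pattern. Dependent patterns are allowed in [2], but selection must be independent of the noise given the latent factors. Rates without logarithms are known for independent, non-informative sampling [11, 15]. Sequentially collected entries are studied in [7, 21], without selection on the current measurement. We know of no earlier minimax guarantee that covers both feedback and such selection. The sources of our proof techniques are given in Section 5.

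## 2 Models

Write $e=(i,j)$ for a cell, $Y_e$ for its measurement and $T_e$ for its observation indicator. As in [13], the measurement density with respect to a fixed measure $dy$ is
$$f_e(y)=h(y;\phi_\star)\exp\left\{\frac{A_{\star,e}\,y-G(A_{\star,e})}{\phi_\star}\right\}.$$
Let $\Omega=\{e:T_e=1\}$ and $n=|\Omega|$. The data are $\Omega$ and $(Y_e)_{e\in\Omega}$. Given an enumeration $e_1,\dots,e_N$ of the cells, we abbreviate $Y_{e_k}$ to $Y_k$, and likewise for other arrays.

**Assumption 2.1** (sequential separability). There are a filtration $(\mathcal G_k)_{k=0}^N$, a random enumeration $e_1,\dots,e_N$, random variables $t_k\ge0$ and a function $s\ge0$ with the following properties. The pair $(e_k,t_k)$ is $\mathcal G_{k-1}$-measurable, the pair $(T_k,T_kY_k)$ is $\mathcal G_k$-measurable, $0<\int sf_e<\infty$ for all $e$, and
$$\Pr(T_k=1,\ Y_k\in dy\mid\mathcal G_{k-1})=t_k\,s(y)f_{e_k}(y)\,dy .$$

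We write $\pi_k=\Pr(T_k=1\mid\mathcal G_{k-1})$, and $\nu_e$ for the probability measure proportional to $s(y)f_e(y)\,dy$.

The model of [13] is the case in which the enumeration and the $t_k$ are deterministic. For a second example, suppose that the measurements are independent and that a displayed cell receives a response with probability $s(Y_e)$. A platform displays distinct cells one at a time, using any randomized rule based on earlier responses and non-responses, and stops whenever it chooses. If the undisplayed cells are listed last, Assumption 2.1 holds with $t_k\in\{0,1\}$.

## 3 Pseudo-likelihood approach

Let $J$ be the all-ones matrix. The target is
$$\bar A=\phi_\star^{-1}\{A_\star-N^{-1}\langle J,A_\star\rangle J\}.$$
With $\psi(x)=\log(1+\exp x)$ and the nuclear norm $\|\cdot\|_*$, the estimator of [13] is
$$\widehat A\in\operatorname*{argmin}_{\langle J,A\rangle=0,\ \|A\|_\infty\le a}\ \ell(A)+\lambda\|A\|_*,\qquad \ell(A)=\sum_{k<l}T_kT_l\,\psi\{-(Y_k-Y_l)(A_k-A_l)\}.\tag{2}$$
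The loss does not depend on the enumeration.

Under feedback, the summands of $\ell$ need not be conditional log-likelihoods, and the score can be biased. For example, let the measurements be fair signs, so that $\bar A=0$. Observe cell 1, and then observe cell 2 only if $Y_1=1$. The derivative of $\ell$ in the second coordinate is $-T_2(Y_2-Y_1)/2$, which has mean $1/4$. Thus the identity $\mathbb E\nabla\ell(\bar A)=0$ of [13, Lemma 5.2] is unavailable.

We choose the penalty from the observed row and column counts. Call each of the $d$ rows and columns a *line*, and write $v\in e$ if line $v$ passes through cell $e$. With $B$ as in (C2) below, define
$$D_v=\sum_{e:\,v\in e}T_e\Big(1+\frac{Y_e^2}{B^2}\Big),\qquad \widehat D=\min\Big\{D\ge1:\ \sum_vD_v\mathbf 1\{D_v>D\}\le d\Big\}.\tag{3}$$
This is a trimmed maximum of the weighted counts. If $|Y_e|\le B$ and $n\ge1$, then $\widehat D$ is at most twice the largest number of observations in a line.

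## 4 Identifiability based on sequential separability

A constant shift of $A_\star$ is not identifiable even with independent entries [13, Section 4]. For Gaussian data with replicates, Theorem B.2 of [13] identifies the dispersion from the tails, in the spirit of [16]. Replicates turn out to be unnecessary.

**Proposition 4.1.** *Consider a sequence of models satisfying Assumption 2.1, in which $f_e$ is the $\mathcal N(A_{\star,e},\phi_\star)$ density, $\|A_\star\|_\infty$ is bounded, and $\phi_\star$ and $s\le1$ are fixed. Suppose that $s$ has a positive lower limit at $+\infty$ or at $-\infty$, and that $n\to\infty$ in probability. Then*
$$\widehat\phi=\frac{\max_{e\in\Omega}Y_e^2}{2\log n}\longrightarrow\phi_\star\quad\text{in probability}.$$

Hence, whenever $\widehat A$ is consistent for $\bar A$ in mean square, $\widehat\phi\widehat A$ recovers $A_\star$ up to the shift alone. The proof is in Appendix C.

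## 5 Theoretical guarantee

Throughout, $C$, $c$ and the constants hidden in $\lesssim$ and $\asymp$ are absolute. Put $\omega(u)=u^2\psi''(2au)$.

**Assumption 5.1.** The following conditions hold.

- **(C1)** Possibly on an extension of the probability space, $\Omega$ contains a set $\Omega_0$ that includes each cell independently with probability $p>0$.
- **(C2)** For some $B\ge1/a$ and all $e$, $\int\exp(|y|/B)\,\nu_e(dy)\le\exp(1)$.
- **(C3)** For some $\kappa>0$ and all $e\ne e'$, $\iint\omega(y-y')\,\nu_e(dy)\nu_{e'}(dy')\ge\kappa$.

The set $\Omega_0$ is not known to the statistician. Condition (C1) holds if $\pi_k\ge p$ for every $k$. To see this, retain the observation at step $k$ with probability $p/\pi_k$, and let $T_k^0$ indicate a retained observation. For fixed positive numbers $z_e$, the product $\prod_{l\le k}z_{e_l}^{T_l^0}/(1-p+pz_{e_l})$ is a martingale. Its denominator at $k=N$ is deterministic, so the retained cells have the required generating function.

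Condition (C1) also holds for the platform of Section 2 if its displays include a Bernoulli$(p_0)$ sample drawn in advance. After thinning, one may take $p=p_0\min_e\int sf_e$. All other displays are unrestricted.

Condition (C2) holds when $|Y_e|\le B$, and the requirement $B\ge1/a$ can be met by enlarging $B$. It also admits Gaussian and Poisson data.

Condition (C3) is the curvature condition of [13] as it is used in their Lemma A.2, namely uniformly over feasible matrices and for a pair of observed entries. Their statement does not display the conditioning on observation, but it is needed: with Bernoulli data and $s(0)=0$, the loss is constant.

**Theorem 5.2.** *There are absolute constants $C_0,C\ge1$ with the following property. Suppose that Assumptions 2.1 and 5.1 hold, that $\|\bar A\|_\infty\le a$, and that $\operatorname{rank}(\bar A)\le r$ with $r\ge1$. Fix $\tau\ge0$. With probability at least $1-\exp(-\tau)$, for every $D\ge C_0\widehat D$, every solution of (2) with $\lambda=Bn\sqrt D$ satisfies*
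$$\frac1N\|\widehat A-\bar A\|_F^2\le\frac{CB^2}{\kappa^2}\cdot\frac{rD/p+d+\tau}{Np}.\tag{4}$$

In the rest of this section, $\widehat A$ is a measurable solution with $D=C_0\widehat D$. This choice requires no knowledge of $p$, $r$ or $\kappa$.

**Corollary 5.3.** *Suppose in addition that, for some $\rho\ge1$, every line $v$ satisfies $\sum_{k:\,v\in e_k}\pi_k\le\rho Mp$ almost surely. Then*
$$\frac1N\|\widehat A-\bar A\|_F^2\lesssim\frac{B^2}{\kappa^2}\,\frac{\rho\,rM}{Np}$$
*with probability at least $1-2/d$, and also in expectation.*

The added condition limits only the total exposure of a line. Individual $\pi_k$ may equal one, as they can under a greedy policy. Under the hypotheses of [13], the corollary applies with $p=\pi_L$ and their $\rho$, and it sharpens (1) as described in Section 1.

We next drop the assumptions on the missing mechanism. Fix $\bar A,a,p,B,\kappa$. Let $\mathcal Q$ be the set of finite mixtures of data laws that satisfy Assumptions 2.1 and 5.1 with these values. For any law $P$ of the data, define
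$$\Lambda(P)=\inf_{Q\in\mathcal Q}\mathrm{KL}(P\,\|\,Q).$$

**Theorem 5.4.** *If $\|\bar A\|_\infty\le a$ and $\operatorname{rank}(\bar A)\le r$, then for every $P$,*
$$\mathbb E_P\frac1N\|\widehat A-\bar A\|_F^2\lesssim\frac{B^2}{\kappa^2}\cdot\frac{r\,\mathbb E_P\widehat D/p+d+\Lambda(P)}{Np}.$$

The estimator does not use $\Lambda$. Two examples indicate its size.

*Entry-specific selection.* Let the entries be independent, with $\Pr(T_e=1\mid Y_e=y)=t_es(y)\exp\delta_e(y)$ and $|\delta_e|\le\epsilon_e$. Suppose that $\Pr(T_e=1)\ge p$ and that the $\nu_e$ satisfy (C2) and (C3). Compare $P$ with the law that has the same pattern distribution and draws the values from $\nu_e$. Tilting $\nu_e$ by $\delta_e$ has divergence $\int_0^1u\operatorname{Var}_u(\delta_e)\,du\le\epsilon_e^2/2$, where $\operatorname{Var}_u$ refers to the tilt by $u\delta_e$. Hence $\Lambda\le\frac12\sum_e\Pr(T_e=1)\epsilon_e^2$.

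*Selection with full knowledge of the matrix.* Draw $k_0$ candidate patterns, each satisfying our assumptions. An adversary who sees every measurement then picks one. Here $P\le\sum_{j\le k_0}Q_j$, where $Q_j$ is the data law for candidate $j$, so $\Lambda\le\log k_0$. In particular, $\Lambda\le rM$ for as many as $\exp(rM)$ candidates.

For the lower bound, take $f_e(y)=\exp(\bar A_ey)/(2\cosh\bar A_e)$ on $\{-1,1\}$ and $a=B=1$. Let $\kappa$ be an absolute constant for which (C3) holds when $s\equiv1$. Let $\mathcal P(r,p,\Lambda_0)$ consist of the models with $\|\bar A\|_\infty\le1$, $\langle J,\bar A\rangle=0$, $\operatorname{rank}(\bar A)\le r$, independent pairs $(Y_e,T_e)$, $\Pr(T_e=1)=p$ and $\Lambda\le\Lambda_0$.

**Theorem 5.5.** *For $M\ge2$, $1\le r\le m$, $0<p\le1/2$ and $\Lambda_0\ge0$,*
$$\inf_{\widetilde A}\ \sup_{\mathcal P(r,p,\Lambda_0)}\mathbb E\frac1N\|\widetilde A-\bar A\|_F^2\asymp\min\Big\{1,\frac{rM+\Lambda_0}{Np}\Big\},$$
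*and $\widehat A$ attains this rate. The term $rM$ is already necessary under uniform, non-informative sampling.*

The term $rM$ in the lower bound is classical [12]. It shows that Corollary 5.3 has the optimal order for fixed $a,B,\kappa,\rho$.

The analysis in [13] conditions on $\Omega$ and splits the pairs into groups of independent terms. Under feedback, conditioning on $\Omega$ changes the law of the measurements. We instead freeze one argument of the pairwise kernel, which leaves a martingale, and bound the result uniformly in the frozen argument. The main tool, Lemma A.6, controls such martingales through the nuclear norm with no logarithmic factor. Its deviation parameter enters additively, which makes Theorem 5.4 possible without retuning $\lambda$.

Several ideas in the proof come from earlier work. Deriving tail bounds from regret bounds follows [19]; see also [5]. The semidefinite lifting is that of [9], and the log-determinant regularizer comes from [4, 17]. Regret bounds in terms of row and column counts, with a logarithmic factor, appear in [8]. We avoid that factor by integrating log-determinants over nested principal submatrices and then mixing over diagonal weights. The clipping step is in the style of [6], trimming of heavily sampled lines goes back to [10], and the change of measure in Theorem 5.4 follows the approach of [20].

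## 6 Conclusion

The pairwise pseudo-likelihood estimator attains the minimax rate under feedback, although its score is then biased. Its risk also grows at the optimal rate as separability fails. We do not claim that the dependence on $\rho$, $B$ or $\kappa$ is optimal, and Proposition 4.1 gives no rate. The results are theoretical, and a numerical study under realistic exposure policies remains to be done.

## A Proof of Theorem 5.2

We bound the gradient in Section A.1 and the curvature in Section A.2, and combine the bounds in Section A.3. The martingale inequalities used along the way, Lemmas A.6 and A.7, are proved independently in Section A.4.

**Normalization.** Replace $Y$ by $4aY$ and $A$ by $A/(4a)$. This leaves $\ell$ and $\widehat D$ unchanged, multiplies $B$ and $\lambda$ by $4a$, multiplies $\kappa$ by $16a^2$, and preserves (4). We may therefore take $a=1/4$. Then $\omega(u)=4\{(u/4)/\cosh(u/4)\}^2$. Since $x/\cosh x$ and its derivative are bounded by one in absolute value,
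$$0\le\omega\le4,\qquad|\omega'|\le2,\qquad\kappa\le4\le B.$$

**Reductions.** Put $L=d+\tau$. The left side of (4) is at most $1/4$, so we may assume $8B^2L\le\kappa^2Np$. This gives $8L\le Np$ and $B\le4\sqrt N\le2d$. The bound (4) is also trivial when $\widehat D>N$. By (C1) and Chernoff's inequality,
$$\Pr(n<Np/2)\le\exp(-Np/8)\le\exp(-L).\tag{5}$$
It remains to work on the event $\mathcal E=\{n\ge Np/2,\ \widehat D\le N\}$.

Let $\mathcal F_k=\mathcal G_k\vee\sigma(T_{k+1})$ for $k<N$, and $\mathcal F_N=\mathcal G_N$. This is a filtration for which $(e_k,T_k)$ is predictable. On $\{T_k=1\}$, the conditional law of $Y_k$ given $\mathcal F_{k-1}$ is $\nu_{e_k}$. Write
$$b_k=T_k(1+Y_k^2/B^2),\qquad S(U)=\sum_kT_kU_k^2 .$$
Fix a $1/N$-net $\mathcal Y$ of $[-Bd,Bd]$ with at most $\exp(Cd)$ points. We repeatedly use the following consequence of Markov's inequality.

> **(U)** Given at most $\exp(Cd)$ nonnegative random variables with means at most one, all their logarithms are at most $(C+1)L$ outside an event of probability $\exp(-L)$.

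**Trimming.** Call a line *heavy* if $D_v>\widehat D$. Let $U^\circ$ be the matrix $U$ with its heavy lines set to zero, so that $\|U^\circ\|_*\le\|U\|_*$. On $\mathcal E$, definition (3) gives three facts.

- **(T1)** The sum of $b_k$ over cells in heavy lines is at most $d$. There are at most $d/\widehat D$ heavy lines.
- **(T2)** Every observed value satisfies $|Y_k|\le Bd$, because every $D_v$ is at most $\max(N,d)\le d^2$.
- **(T3)** $\widehat D\ge Mp/4$. Indeed, summing over the $m$ parallel lines of length $M$ gives $Np/2\le n\le m\widehat D+d$, and $d\le Np/8$.

### A.1 Lemmas about gradient

For any cells $e,e'$, define
$$g_{ee'}(y,y')=\frac{-(y-y')}{1+\exp\{(y-y')(\bar A_e-\bar A_{e'})\}},\qquad\bar g_{ee'}(y)=\int g_{ee'}(y,y')\,\nu_{e'}(dy').$$
Since $g_{e'e}(y',y)=-g_{ee'}(y,y')$,
$$\langle\nabla\ell(\bar A),U\rangle=\sum_{k,l}T_kT_l\,g_{e_ke_l}(Y_k,Y_l)\,U_k.\tag{6}$$

**Lemma A.1.**

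(a) *The function $g_{ee'}$ is 2-Lipschitz in each argument, and $|\bar g_{ee'}(y)|\le B+|y|$.*

(b) *$\int\bar g_{ee'}\,d\nu_e=0$.*

(c) *There is an absolute constant $C_1$ such that, if $\int\xi\,d\nu_e=0$ and $|\xi(y)|\le2(B+|y|)$, then $\int\exp(u\xi)\,d\nu_e\le\exp(C_1u^2B^2)$ for $|u|\le1/(4B)$.*

*Proof.* (a) The derivative of $x/\{1+\exp(\delta x)\}$ is $1/\{1+\exp(\delta x)\}-\delta x\,\psi''(\delta x)$, which is at most 2 in absolute value. Also $|g_{ee'}(y,y')|\le|y-y'|$, and $\int|y'|\,\nu_{e'}(dy')\le B$ by (C2) and Jensen's inequality.

(b) This is the usual pairwise score identity [14, 18]. There is a measure $\nu$ such that $\nu_e(dy)\propto\exp(\bar A_ey)\,\nu(dy)$ for all $e$. The integral in question converges absolutely and is proportional to
$$\iint\frac{y'-y}{\exp(-\bar A_ey-\bar A_{e'}y')+\exp(-\bar A_ey'-\bar A_{e'}y)}\,\nu(dy)\nu(dy').$$
It vanishes by antisymmetry.

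(c) Use $\exp x\le1+x+\frac12x^2\exp|x|$. By (C2), $\int\xi^2\exp\{|\xi|/(4B)\}\,d\nu_e\lesssim B^2$. ∎

**Lemma A.2.** *Fix $0<\eta\le1/(4B)$. On $\mathcal E$, outside an event of probability $2\exp(-L)$, every $U$ with $\|U\|_\infty\le1$ satisfies*
$$\frac1n|\langle\nabla\ell(\bar A),U\rangle|\lesssim\eta B^2S(U)+B\sqrt{\widehat D}\,\|U\|_*+\frac L\eta.\tag{7}$$

*Proof.* Set $\xi_k^{e}=T_k\,\bar g_{e_ke}(Y_k)$ and
$$R_e(y)=\sum_lT_l\{g_{ee_l}(y,Y_l)-\bar g_{ee_l}(y)\}.$$
By (6),
$$\langle\nabla\ell(\bar A),U\rangle=\sum_{e\in\Omega}\sum_k\xi_k^eU_k+\sum_kT_kR_{e_k}(Y_k)U_k.\tag{8}$$

For the first term, fix a deterministic cell $e$ and put
$$\varphi_k(x)=C_1\eta^2B^2T_kx^2-\eta\,\xi_k^ex .$$
By Lemma A.1, these functions satisfy the moment condition of Lemma A.6. On $[-1,1]$ we have $|\varphi_k'|\le\sigma\sqrt{b_k}$ with $\sigma=C\eta B$. Apply Lemma A.6 with $\Gamma_k=\sigma\sqrt{b_k}$ to the matrix $U^\circ$ and $D=\widehat D$, and use (U) over the $N$ choices of $e$. Outside an event of probability $\exp(-L)$, for all $e$ and $U$,
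$$\sum_k\xi_k^eU_k^\circ\lesssim\eta B^2S(U)+B\sqrt{\widehat D}\,\|U\|_*+L/\eta .$$
Since $|\xi_k^e|\le2Bb_k$, fact (T1) shows that replacing $U^\circ$ by $U$ changes the left side by at most $2Bd\le L/\eta$. The bound applies to $-U$ as well. Summing over the $n$ cells of $\Omega$ controls the first term of (8).

For the second term, fix $e$ and $y$. The summands of $R_e(y)$ are martingale differences bounded by $2T_l(B+|Y_l|)$. For integers $j\in[L,N]$, put $\eta_j=\sqrt{L/j}/(4B)$. Lemma A.1(c) gives
$$\mathbb E\exp\{\pm\eta_jR_e(y)-C_1\eta_j^2B^2n\}\le1 .$$
Use (U) over $e$, $j$, $y\in\mathcal Y$ and the sign. On $\mathcal E$ we may take $j=n$, which yields $|R_e(y)|\lesssim B\sqrt{nL}$ outside an event of probability $\exp(-L)$. Since $R_e$ is $4n$-Lipschitz, this bound extends to all $|y|\le Bd$. By (T2) and the Cauchy–Schwarz inequality,
$$\frac1n\Big|\sum_kT_kR_{e_k}(Y_k)U_k\Big|\lesssim B\sqrt{L\,S(U)}\le\eta B^2S(U)+L/\eta.\qquad∎$$

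### A.2 Lemmas about Hessian

Define
$$H(U)=\sum_{k,l}T_kT_l\,\omega(Y_k-Y_l)(U_k-U_l)^2 .$$
The function $\psi''$ is even and decreasing on $[0,\infty)$, and $|A_k-A_l|\le2a$ for feasible $A$. Taylor's theorem therefore gives, whenever $\bar A+\Delta$ is feasible,
$$\ell(\bar A+\Delta)-\ell(\bar A)\ge\langle\nabla\ell(\bar A),\Delta\rangle+\tfrac14H(\Delta).\tag{9}$$

**Lemma A.3.** *On $\mathcal E$, outside an event of probability $2\exp(-L)$, every $U$ with $\sum_kT_kU_k=0$ and $\max_{k,l}|U_k-U_l|\le1$ satisfies*
$$\kappa S(U)\lesssim\frac{H(U)}n+\sqrt{\widehat D}\,\|U\|_*+\frac{\widehat D}{\kappa p}+L .$$

*Proof.* Put $\omega_e(y)=\int\omega(y'-y)\,\nu_e(dy')$ and $\omega_{ee'}=\int\omega_e\,d\nu_{e'}$. We claim that, outside the stated event, the following hold for all $\|W\|_\infty\le1$, all $|y|\le Bd$ and all cells $e$:
$$\sum_kT_k\,\omega_{e_k}(y)W_k^2\lesssim\sum_kT_k\,\omega(Y_k-y)W_k^2+\sqrt{\widehat D}\,\|W\|_*+L,\tag{10}$$
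$$\sum_lT_l\,\omega_{ee_l}W_l^2\lesssim\sum_lT_l\,\omega_e(Y_l)W_l^2+\sqrt{\widehat D}\,\|W\|_*+L.\tag{11}$$

For (10), apply Lemma A.7 with $\zeta_k=T_k\,\omega(Y_k-y)/4$ for each $y\in\mathcal Y$. For (11), apply it with $\zeta_l=T_l\,\omega_e(Y_l)/4$ for each $e$. In both cases the sum of $\zeta_k+\mu_k$ along line $v$ is at most $2D_v$. Hence (U) gives both inequalities for $W^\circ$. By (T1), passing to $W$ adds at most $4d$ to the left sides. Rounding $y$ to $\mathcal Y$ changes each sum in (10) by at most $2n/N\le2$. This proves the claim.

Now apply (11) with $e=e_k$ and $W=U-U_kJ$, and sum over observed $k$. The main term on the right is
$$\sum_{k,l}T_kT_l\,\omega_{e_k}(Y_l)(U_k-U_l)^2 .$$
Bound it by applying (10) with $y=Y_l$ and $W=U-U_lJ$, and summing over observed $l$. Using (C3) on the left, we obtain
$$2\kappa nS(U)=\kappa\sum_{k,l}T_kT_l(U_k-U_l)^2\lesssim H(U)+\sqrt{\widehat D}\sum_kT_k\|U-U_kJ\|_*+nL .$$
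Since $\|J\|_*=\sqrt N$ and $n\ge Np/2$,
$$\frac1n\sum_kT_k\|U-U_kJ\|_*\le\|U\|_*+\sqrt{2S(U)/p}.$$
Young's inequality absorbs the term $\sqrt{\widehat DS(U)/p}$ into the left side, at the cost of a multiple of $\widehat D/(\kappa p)$. ∎

**Lemma A.4.** *On $\mathcal E$, outside an event of probability $\exp(-L)$, every $U$ with $\|U\|_\infty\le1$ satisfies*
$$p\|U\|_F^2\lesssim S(U)+\sqrt{\widehat D}\,\|U\|_*+L .$$

*Proof.* Enumerate the cells deterministically. Apply Lemma A.7 to the indicators $\zeta_k$ of $\Omega_0$ with their natural filtration, so that $\mu_k=p$. On a line that is not heavy, (T3) gives $\sum(\zeta_k+\mu_k)\le\widehat D+Mp\le5\widehat D$. Since $\Omega_0\subseteq\Omega$, the inequality follows for $U^\circ$. By (T1) and (T3), $p\|U-U^\circ\|_F^2\le pMd/\widehat D\le4d$. ∎

### A.3 Proof of Theorem 5.2

Take $\eta=c_0\kappa/B^2$ for a small absolute constant $c_0\le1/4$. Then $\eta\le1/(4B)$. The exceptional events in (5) and in Lemmas A.2–A.4 have total probability at most $6\exp(-L)\le\exp(-\tau)$, because $d\ge2$. None of them depends on $D$. We work on $\mathcal E$ outside these events.

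Let $\Delta=\widehat A-\bar A$ and $U=\Delta-\bar\Delta J$, where $\bar\Delta=n^{-1}\sum_kT_k\Delta_k$. Since $\|\Delta\|_\infty\le1/2$, all three lemmas apply to $U$. Since $\langle J,\Delta\rangle=0$,
$$\|U\|_F^2=\|\Delta\|_F^2+N\bar\Delta^2,\qquad\|U\|_*\le\|\Delta\|_*+\|U\|_F.\tag{12}$$

Let $\Delta_2$ be the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\bar A$, and let $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}(\Delta_1)\le2r$, $\|\Delta_1\|_F\le\|\Delta\|_F$ and $\|\bar A+\Delta_2\|_*=\|\bar A\|_*+\|\Delta_2\|_*$. Consequently
$$\|\bar A\|_*-\|\widehat A\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\sqrt{2r}\,\|U\|_F-\|\Delta\|_*=:\Pi .$$

The right side of (9) is unchanged when $\Delta$ is replaced by $U$. The optimality of $\widehat A$ therefore gives
$$\frac{H(U)}{4n}\le\frac1n|\langle\nabla\ell(\bar A),U\rangle|+B\sqrt D\,\Pi .$$
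Bound the left side from below by Lemma A.3, and the gradient by Lemma A.2. If $c_0$ is small enough, the term $\eta B^2S(U)=c_0\kappa S(U)$ is absorbed on the left. Then bound the remaining multiple of $\kappa S(U)$ from below by Lemma A.4. Using $\kappa\le4\le B$, we find absolute constants $c,C_2>0$ such that
$$c\kappa p\|U\|_F^2\le C_2\Big\{B\sqrt{\widehat D}\,\|U\|_*+\frac{\widehat D}{\kappa p}+\frac{B^2L}\kappa\Big\}+B\sqrt D\,\Pi .$$

Choose $C_0=\max(1,C_2^2)$. By (12), the terms in $\|\Delta\|_*$ then have a nonpositive sum, and
$$c\kappa p\|U\|_F^2\le4B\sqrt{rD}\,\|U\|_F+C_2\Big\{\frac{D}{\kappa p}+\frac{B^2L}\kappa\Big\}.$$
Solving this quadratic inequality gives
$$\|\Delta\|_F^2\le\|U\|_F^2\lesssim\frac{B^2}{\kappa^2}\Big(\frac{rD}{p^2}+\frac Lp\Big),$$
which is (4). ∎

### A.4 Auxiliary lemmas

In this section $e_1,\dots,e_N$ are cells, and $\varphi_k(x)=\alpha_kx^2-\alpha_k'x$ with $\alpha_k\ge0$. The numbers $\Gamma_k$ satisfy $|\varphi_k'|\le\Gamma_k$ on $[-1,1]$, and
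$$V_v=\sum_{k:\,v\in e_k}\Gamma_k^2 .$$
We index $d\times d$ matrices by lines, and identify a cell with its pair of lines $(i,j)$. Let $\mathcal K$ be the set of positive semidefinite $d\times d$ matrices with diagonal entries at most one. For $w\in[0,\infty)^d$ and $K\in\mathcal K$, define the $m_1\times m_2$ matrix $U^w(K)$ by
$$U^w(K)_{ij}=\sqrt{w_iw_j}\,K_{ij}.$$

**Lemma A.5.** *Fix $w$ and $\gamma>0$. There are $x_k\in[-1,1]$, each a measurable function of $e_1,\dots,e_k$ and $\varphi_1,\dots,\varphi_{k-1}$, such that every $U=U^w(K)$ with $K\in\mathcal K$ and $\|U\|_\infty\le1$ satisfies*
$$\sum_k\{\varphi_k(x_k)-\varphi_k(U_k)\}\le\sum_vw_v\Big(\gamma+\frac{2V_v}\gamma\Big).$$

*Proof.* For $u\ge0$, let $X[u]$ be the principal submatrix of $X$ on $\{v:w_v>u\}$. An empty determinant equals one. Define the convex function
$$\Phi(K)=-\gamma\int_0^\infty\log\det\{(I+K)[u]\}\,du .$$
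Hadamard's inequality gives $-\gamma\sum_vw_v\le\Phi\le0$ on $\mathcal K$.

Let $X$ be symmetric, let $u<\min(w_i,w_j)$, and put $P=(I+K)[u]$. Then
$$|X_{ij}|\le\sqrt{P_{ii}P_{jj}}\,\|P^{-1/2}X[u]P^{-1/2}\|_F\le2\,\|P^{-1/2}X[u]P^{-1/2}\|_F .$$
The square of the last norm is the second derivative of $-\log\det$ at $P$ in the direction $X[u]$. Integrating over $u$ yields
$$\nabla^2\Phi(K)[X,X]\ge\frac\gamma4\min(w_i,w_j)\,X_{ij}^2.\tag{13}$$

Define recursively
$$F_k(K)=\Phi(K)+\sum_{l<k}\beta_l\,U^w(K)_{e_l},\qquad K^{(k)}\in\operatorname*{argmin}_{\mathcal K}F_k,\qquad z_k=U^w(K^{(k)})_{e_k}.$$
Let $x_k$ be the projection of $z_k$ onto $[-1,1]$. Set $\beta_k=\varphi_k'(x_k)$ if $\varphi_k'(x_k)(z_k-x_k)\ge0$, and $\beta_k=0$ otherwise. By (13), $z_k$ does not depend on the choice of minimizer. By compactness it is then continuous in $\beta_1,\dots,\beta_{k-1}$, so the rule is measurable.

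For every $x\in[-1,1]$,
$$\varphi_k(x_k)-\varphi_k(x)\le\varphi_k'(x_k)(x_k-x)\le\beta_k(z_k-x).\tag{14}$$
The second inequality is immediate in the first case of the definition of $\beta_k$. In the other case $x_k=\pm1$ and $\varphi_k'(x_k)$ has the opposite sign, so the middle term is nonpositive.

Let $e_k=(i,j)$. First-order optimality and (13) give, for all $K\in\mathcal K$,
$$F_k(K)\ge\min F_k+\frac\gamma8\min(w_i,w_j)\,(K_{ij}-K^{(k)}_{ij})^2 .$$
Add $\beta_k\sqrt{w_iw_j}\,K_{ij}$ to both sides and minimize the resulting quadratic. This gives
$$\min F_{k+1}\ge\min F_k+\beta_kz_k-\frac{2\Gamma_k^2\max(w_i,w_j)}\gamma,$$
which also holds trivially if $w_iw_j=0$. Summing over $k$,
$$\Phi(K)+\sum_k\beta_kU_k=F_{N+1}(K)\ge\min\Phi+\sum_k\beta_kz_k-\frac2\gamma\sum_vw_vV_v .$$
The lemma follows from (14) and the range of $\Phi$. ∎

**Lemma A.6.** *Let $e_k$ be predictable and $\varphi_k$ adapted for a filtration $(\mathcal F_k)$. Suppose that*
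$$\mathbb E[\exp\{-\varphi_k(x)\}\mid\mathcal F_{k-1}]\le1$$
*for every $\mathcal F_{k-1}$-measurable $x\in[-1,1]$. Fix $\sigma>0$. There is a random variable $Z>0$ with $\mathbb EZ\le1$ such that*
$$-\sum_k\varphi_k(U_k)\le16\sigma\sqrt D\,\|U\|_*+6d+\log Z$$
*simultaneously for all $D\in[1,N]$ and all $U$ with $\|U\|_\infty\le1$ that vanish on every line with $V_v>\sigma^2D$.*

*Proof.* For an integer $j\ge0$ and a vector $q\in\mathbb Z_{\ge0}^d$, let $x_k^{j,q}$ be given by Lemma A.5 with $\gamma=\sigma2^j$ and $w=q/\gamma$. These variables are predictable. With $|q|=\sum_vq_v$, put
$$Z=\sum_{j,q}2^{-(j+1)-d-|q|}\exp\Big\{-\sum_k\varphi_k(x_k^{j,q})\Big\}.$$
The weights sum to one, and each exponential has mean at most one. Hence $\mathbb EZ\le1$.

The rest of the argument is deterministic. Given $D$ and $U$, choose $j$ with $\sqrt D\le2^j<2\sqrt D$, and put $\gamma=\sigma2^j$. From the compact singular value decomposition $U=O_1\Sigma O_2^\top$, form
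$$W=\begin{pmatrix}O_1\\O_2\end{pmatrix}\Sigma\begin{pmatrix}O_1\\O_2\end{pmatrix}^{\!\top}.$$
This matrix is positive semidefinite, has off-diagonal block $U$, and has trace $2\|U\|_*$. Moreover, $W_{vv}=0$ if $U$ vanishes on line $v$.

Take $q_v=\lceil\gamma W_{vv}\rceil$, so that $w_v\ge W_{vv}$. Set $K_{vv'}=W_{vv'}/\sqrt{w_vw_{v'}}$, with $0/0=0$. Then $K\in\mathcal K$ and $U=U^w(K)$. Whenever $w_v>0$, we have $V_v\le\sigma^2D\le\gamma^2$. The bound in Lemma A.5 is therefore at most $3|q|$, and
$$-\sum_k\varphi_k(U_k)\le3|q|+(j+1+d+|q|)\log2+\log Z .$$
To conclude, use $|q|\le4\sigma\sqrt D\,\|U\|_*+d$ and $2^{j+1}\le4\sqrt N\le2d\le\exp(d)$. ∎

**Lemma A.7.** *Let $e_k$ be predictable, let $\zeta_k\in[0,1]$ be adapted, and put $\mu_k=\mathbb E[\zeta_k\mid\mathcal F_{k-1}]$. There is a random variable $Z>0$ with $\mathbb EZ\le1$ such that*
$$\frac13\sum_k\mu_kU_k^2\le\sum_k\zeta_kU_k^2+C\sqrt D\,\|U\|_*+6d+\log Z$$
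*simultaneously for all $D\in[1,N]$ and all $U$ with $\|U\|_\infty\le1$ that vanish on every line with $\sum_{k:\,v\in e_k}(\zeta_k+\mu_k)>5D$.*

*Proof.* Introduce independent fair signs $\varepsilon_k$, independent of everything else, and add $\varepsilon_1,\dots,\varepsilon_k$ to $\mathcal F_k$. Put
$$\varphi_k(x)=\zeta_kx^2-\varepsilon_k\sqrt{\mu_k}\,x .$$
Since $\exp(-z)\le1-z/2$ on $[0,1]$,
$$\mathbb E[\exp\{-\varphi_k(x)\}\mid\mathcal F_{k-1}]\le(1-\mu_kx^2/2)\cosh(\sqrt{\mu_k}\,x)\le1 .$$
Take $\Gamma_k^2=8(\zeta_k+\mu_k)$ and $\sigma^2=40$ in Lemma A.6. It provides $Z_0$ with $\mathbb EZ_0\le1$ and
$$\exp\Big(\sum_k\varepsilon_k\sqrt{\mu_k}\,U_k\Big)\le Z_0\exp\Big(\sum_k\zeta_kU_k^2+C\sqrt D\,\|U\|_*+6d\Big).$$
The set of admissible pairs $(U,D)$ does not depend on the signs. We may therefore average over the signs, and set $Z=\mathbb E_\varepsilon Z_0$. The left side becomes $\prod_k\cosh(\sqrt{\mu_k}\,U_k)$, and $\log\cosh x\ge x^2/3$ for $|x|\le1$. ∎

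## B Proofs of the remaining results in Section 5

**Lemma B.1.** *Let $e_k$ be predictable and $b_k=T_k(1+Y_k^2/B^2)$ adapted for $(\mathcal G_k)$. Suppose that $\mathbb E[b_k^4\mid\mathcal G_{k-1}]\lesssim\pi_k$, and that $\sum_{k:\,v\in e_k}\pi_k\le D_0$ for every line, where $D_0\ge1$ is deterministic. Then*
$$\Pr(\widehat D>D)\lesssim\frac{D_0^2}{dD^2}\qquad\text{for }D\ge CD_0 .$$
*In particular, $\mathbb E\widehat D\lesssim D_0$.*

*Proof.* Let $\tilde b_k=b_k-\mathbb E[b_k\mid\mathcal G_{k-1}]$ and $X_{v,k}=\sum_{l\le k:\,v\in e_l}\tilde b_l$. Each $b_k$ is either zero or at least one, so its first four conditional moments are all $\lesssim\pi_k$. Hence $D_v\le X_{v,N}+C'D_0$, and Doob's inequality gives $\mathbb E\max_kX_{v,k}^2\lesssim D_0$.

If $D_v>D\ge2C'D_0$, then $X_{v,N}\ge D_v/2$, and so $D_v\le4X_{v,N}^2/D$. Thus $\widehat D>D$ implies $\sum_vX_{v,N}^2>dD/4$. Now write
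$$\sum_vX_{v,N}^2=\sum_k\delta_k,\qquad\delta_k=\sum_{v\in e_k}(2X_{v,k-1}\tilde b_k+\tilde b_k^2).$$
Almost surely $\sum_k\mathbb E[\delta_k\mid\mathcal G_{k-1}]\lesssim dD_0$. Also,
$$\sum_k\mathbb E\delta_k^2\lesssim\sum_v\mathbb E\sum_{k:\,v\in e_k}\pi_k(X_{v,k-1}^2+1)\lesssim dD_0^2 .$$
Chebyshev's inequality for the martingale part of $\sum_k\delta_k$ gives the tail bound. Integrating it gives the expectation bound. ∎

*Proof of Corollary 5.3.* Since $\omega\le1/(4a^2)$ and $aB\ge1$, the mean squared error is at most $4a^2\le B^2/\kappa^2$. The claim is therefore trivial if $\rho Mp<1$. Otherwise, (C2) lets us apply Lemma B.1 with $D_0=\rho Mp$, so $\widehat D\lesssim\rho Mp$ with probability at least $1-1/d$. Take $\tau=d$ in Theorem 5.2. The expectation bound follows from Lemma B.1 and Theorem 5.4 with $\Lambda=0$. ∎

*Proof of Theorem 5.4.* With the constants of Theorem 5.2, define the following function of the data:
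$$X=\Big(\frac{\kappa^2p}{CB^2}\|\widehat A-\bar A\|_F^2-\frac{C_0r\widehat D}p-d\Big)_+ .$$
Theorem 5.2 gives $Q(X>\tau)\le\exp(-\tau)$ for each component of a mixture, and hence for every $Q\in\mathcal Q$. Thus $\mathbb E_Q\exp(X/2)\le2$. The Donsker–Varadhan inequality states that
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp F$$
for bounded measurable $F$. Taking $F=X/2$ and minimizing over $Q$ yields $\mathbb E_PX\le2\Lambda(P)+2\log2$. ∎

*Proof of Theorem 5.5.* Here $b_k=2T_k$, so Lemma B.1 gives $\mathbb E\widehat D\lesssim\max(1,Mp)$ throughout the class. The upper bound follows from Theorem 5.4 and the trivial bound $N^{-1}\|\widehat A-\bar A\|_F^2\le4$, which also covers the case $Mp<1$.

For the lower bound, assume $m_1=M$ by symmetry. Form $\lfloor M/2\rfloor$ disjoint pairs of rows and $r$ disjoint groups of $\lfloor m/r\rfloor$ columns. Each pair and group defines a block. Give each block a sign $\varsigma$, and set its first row to $\varsigma\epsilon$ and its second row to $-\varsigma\epsilon$. Set all other entries to zero. These matrices have sum zero and rank at most $r$, and the blocks cover at least $N/3$ cells.

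First use uniform, non-informative sampling, for which $\Lambda=0$. Take $\epsilon^2=\frac18\min\{1,r/(mp)\}$. Two sign choices that differ in one block give data laws with divergence
$$2\lfloor m/r\rfloor\,p\cdot2\epsilon\tanh\epsilon\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on the signs, any estimator, rounded to the nearest sign in each block, therefore errs in each block with probability at least $1/4$. An error costs at least $\epsilon^2$ times the size of the block. The risk is thus at least $\epsilon^2/12\gtrsim\min\{1,rM/(Np)\}$.

Next take $\epsilon^2=\min\{1/4,\Lambda_0/(Np)\}$, and let $A$ be any of the matrices above. For each of $\bar A=A$ and $\bar A=-A$, use the mechanism
$$\Pr(T_e=1\mid Y_e=y)=\frac p{2f_e(y)}.$$
This is a probability because $f_e\ge1/4$ and $p\le1/2$. In both models each cell is observed with probability $p$, and the observed values are fair signs. Comparison with uniform sampling from the same $\bar A$ gives
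$$\Lambda\le Np\log\cosh\epsilon\le Np\,\epsilon^2/2\le\Lambda_0 .$$
The two models have the same data law. Every estimator therefore has risk at least $\|A\|_F^2/N\ge\epsilon^2/3$ under one of them. Combining the two lower bounds completes the proof. ∎

## C Identifiability of the dispersion parameter without replicates

*Proof of Proposition 4.1.* The constants $\int sf_e$ are bounded away from zero, uniformly over the sequence of models. Gaussian tail bounds and the condition on $s$ then give, uniformly in $e$,
$$\nu_e\{y:y^2>x\}=\exp\Big\{-\frac{(1+o(1))\,x}{2\phi_\star}\Big\}\qquad(x\to\infty).$$

Let $\tilde Y_j$ be the $j$th observed value in the enumeration. The event that this observation occurs at step $k$ belongs to the $\sigma$-field $\mathcal F_{k-1}$ of Appendix A. Hence, given $\{n\ge j\}$ and the earlier observed values, the law of $\tilde Y_j$ is a mixture of the $\nu_e$. Fix $\epsilon\in(0,1)$. For all sufficiently large $j$,
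$$\Pr\{n\ge j,\ \tilde Y_j^2>2(1+\epsilon)\phi_\star\log j\}\le j^{-1-\epsilon/2},$$
$$\Pr\Big\{n\ge j,\ \max_{i\le j}\tilde Y_i^2\le2(1-\epsilon)\phi_\star\log j\Big\}\le(1-j^{-1+\epsilon/2})^j\le\exp(-j^{\epsilon/2}).$$

Both bounds are summable. For large $j_0$, the probability that one of these events occurs for some $j\ge j_0$ is therefore arbitrarily small, uniformly over the models. The first $j_0$ observed values are bounded in probability, and $n\to\infty$ in probability. It follows that $\Pr(|\widehat\phi/\phi_\star-1|>\epsilon)\to0$. ∎
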